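\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Proving Convergence with a Single Inequality in Noisy Nash Equilibrium Seeking on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Ba\c{s}ar that their distributed Nash equilibrium seeking algorithm converges almost surely under persistent privacy noise on unbalanced directed graphs. The proof consists of one deterministic inequality, valid for all positive stepsizes, and one scalar supermartingale. It covers the full theorem and also yields convergence in mean square.
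\end{abstract}

\section{Introduction}
In distributed Nash equilibrium (NE) seeking, a player's cost may depend on decisions that the player never observes. Each player therefore keeps an estimate of the whole decision profile, averages it with the estimates of its neighbors, and takes a gradient step in its own decision.

For exact messages, such schemes are well understood. On undirected graphs, Gadjov and Pavel \cite{GP} and Tatarenko, Shi, and Nedi\'c \cite{TSN} showed that sufficiently strong averaging compensates for the monotonicity lost when estimates disagree. Bianchi and Grammatico treated unbalanced graphs, first by putting the Perron vector of the graph into the algorithm \cite{BG1}, and later by using it only to weight the norm in the analysis \cite{BG2}. Differential privacy, however, calls for noisy messages, and the noise can prevent exact convergence (see, e.g., \cite{Ye}). Wang and Ba\c{s}ar \cite{WB} let the averaging weaken over time, and their main theorem states that the decisions then reach the NE almost surely. Their proof, the only one we know of, follows the average estimate and the disagreement through two coupled recursions. It relies on an eigenvalue analysis of the averaging matrices, a norm adapted to their spectra, a scalar and a vector-valued supermartingale lemma, and a subsequence argument.

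In this paper, we prove that theorem by following a single quantity, the weighted squared distance from all estimates to the NE. Proposition~\ref{pr:drift} bounds its drift by completing a square, and the theorem follows in a few lines. No lemma of \cite{WB} is assumed. Three ideas are borrowed: absorbing the imbalance of the graph into player-dependent Perron weights \cite{BG2}, offsetting the loss of monotonicity by the averaging term \cite{GP,TSN}, and the supermartingale construction of Robbins and Siegmund \cite{RS}. The closest of these works, \cite{BG2}, treats a noiseless method with a sufficiently small constant stepsize. What we add is a form of the offsetting estimate that needs no smallness condition, and whose error term is exactly the quantity assumed summable in \cite{WB}.

{\bf Notations:} We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, and $\|\cdot\|_2$ for the Euclidean norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are reserved for the inner product \eqref{eq:ip} and its norm. Superscripts $k$ and $t$ are iteration indices, and {\it a.s.} abbreviates {\it almost surely}. All comments on \cite{WB} refer to its arXiv text.

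\section{Problem Formulation and Preliminaries}

\subsection{On the Game and the Graph}
Player $i\in[m]$ chooses $x_i\in\R^{d_i}$ and pays $f_i(x_i,x_{-i})$, where $x_{-i}$ collects the choices of the others. A profile $x^*\in\R^D$, with $D=\sum_i d_i$, is an NE if $x_i^*$ minimizes $f_i(\cdot,x_{-i}^*)$ for every $i$. Put
\[
F_i=\nabla_{x_i}f_i,\qquad \phi=[F_1^T,\dots,F_m^T]^T .
\]
Communication is described by a matrix $L\in\R^{m\times m}$: player $i$ hears player $j\ne i$ when $L_{ij}>0$.

\begin{assumption}\label{as:convex}
For all $i$ and $x_{-i}$, the function $f_i(\cdot,x_{-i})$ is convex and differentiable on $\R^{d_i}$.
\end{assumption}

\begin{assumption}\label{as:mono}
The map $\phi$ is Lipschitz, and there is $\mu>0$ such that $(\phi(x)-\phi(y))^T(x-y)\ge\mu\|x-y\|_2^2$ for all $x,y\in\R^D$.
\end{assumption}

\begin{assumption}\label{as:graph}
We have $L_{ij}\ge0$ for $i\neq j$ and $L\one=0$, and the communication graph is strongly connected.
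\end{assumption}

These are Assumptions 1--3 of \cite{WB}, without the condition $L_{ii}>-1$, which we do not use. Lipschitz continuity of $\phi$ is equivalent to the separate Lipschitz bounds in $x_i$ and $x_{-i}$ required there. The square in Assumption~\ref{as:mono} is missing in \cite{WB} by a misprint: no Lipschitz map satisfies the unsquared inequality as $y\to x$.

\subsection{On Classical Facts}
We use Doob's theorem that a nonnegative supermartingale converges a.s.\ to a finite limit \cite[Ch.~11]{Wi}. We also need two textbook facts, whose proofs we include for completeness.

\begin{lemma}\label{le:classical}
Under Assumptions \ref{as:convex}--\ref{as:graph}:
\begin{enumerate}
\item the game has a unique NE $x^*$, and $\phi(x^*)=0$;
\item some $u\in\R^m$ with positive entries satisfies $u^TL=0$ and $u^T\one=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By convexity, the equilibria are the zeros of $\phi$. If $M$ is a Lipschitz constant of $\phi$, these are the fixed points of $x\mapsto x-\mu M^{-2}\phi(x)$, which is a contraction with factor $(1-\mu^2/M^2)^{1/2}$.

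2) Since $L$ is singular, $v^TL=0$ for some $v$ with $\sum_i|v_i|=1$. Set $u_i=|v_i|$. The triangle inequality applied to $-L_{jj}v_j=\sum_{i\ne j}v_iL_{ij}$ shows that $u^TL$ has nonnegative entries. They sum to $u^TL\one=0$, so $u^TL=0$. If $u_j=0$, this equation forces $u_i=0$ whenever $i$ hears $j$, and strong connectivity gives the contradiction $u=0$.
\end{proof}

\section{The NE Seeking Algorithm}
Player $i$ stores a vector $x_{(i)}^k\in\R^D$ with blocks $x_{(i)\ell}^k\in\R^{d_\ell}$. Block $i$ is its decision, and block $\ell\ne i$ is its estimate of the decision of player $\ell$.

\smallskip
\noindent\rule{\columnwidth}{0.5pt}

\noindent\textbf{Algorithm 1 (Wang and Ba\c{s}ar \cite{WB})}

\noindent Fix deterministic stepsizes $\lambda^k>0$ and weakening factors $\gamma^k>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item[a)] Each player $j$ transmits the noisy blocks $x_{(j)\ell}^k+\zeta_{(j)\ell}^k$, $\ell\in[m]$.
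\item[b)] Each player $i$ computes, for every $\ell\in[m]$,
\[
\hat x_{(i)\ell}^{k}=x_{(i)\ell}^k+\gamma^k\sum_{j\ne i}L_{ij}\big(x_{(j)\ell}^k+\zeta_{(j)\ell}^k-x_{(i)\ell}^k\big),
\]
and sets $x_{(i)i}^{k+1}=\hat x_{(i)i}^{k}-\lambda^kF_i(x_{(i)}^k)$ and $x_{(i)\ell}^{k+1}=\hat x_{(i)\ell}^{k}$ for $\ell\neq i$.
\end{enumerate}
\noindent\rule{\columnwidth}{0.5pt}
\smallskip

Replacing $x_{(i)}^k$ by $x_{(i)}^k-x^*$ and $f_i$ by $f_i(\cdot+x^*)$ preserves the algorithm and the assumptions. We may therefore take $x^*=0$ in all proofs.

For a matrix $X\in\R^{m\times D}$, let $x_{(i)}^T$ denote its $i$th row, and call $x_{(i)\ell}$ its $(i,\ell)$ block. Let $G(X)\in\R^{m\times D}$ have $(i,i)$ block $F_i(x_{(i)})$ for each $i$, and all other blocks zero. Then $G$ is Lipschitz, $G(0)=0$, and Algorithm~1 reads
\begin{equation}\label{eq:alg}
X^{k+1}=X^k+\gamma^kLX^k-\lambda^kG(X^k)+\gamma^kL_oZ^k,
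\end{equation}
where $Z^k$ has blocks $\zeta_{(i)\ell}^k$ and $L_o$ is the off-diagonal part of~$L$.

\section{A General Drift Inequality}
With $u$ from Lemma~\ref{le:classical}, equip $\R^{m\times D}$ with the inner product
\begin{equation}\label{eq:ip}
\langle X,Y\rangle=\sum_{i,\ell}\frac{u_i}{u_\ell}\,x_{(i)\ell}^T\,y_{(i)\ell}.
\end{equation}
The numerator $u_i$ makes averaging dissipative. The denominator $u_\ell$ gives weight one to the diagonal blocks, where the gradients act, so that the monotonicity of $\phi$ applies directly.

\begin{proposition}\label{pr:drift}
Under Assumptions \ref{as:convex}--\ref{as:graph}, with $x^*=0$, there are $c,\rho>0$ such that
\begin{equation}\label{eq:drift}
\big\langle X,\ \gamma LX-\lambda G(X)\big\rangle\le\Big(c\,\frac{\lambda^2}{\gamma}-\rho\lambda\Big)\|X\|^2
\end{equation}
for all $X\in\R^{m\times D}$ and all $\gamma,\lambda>0$.
\end{proposition}

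\begin{proof}
Let $\mathcal C$ be the subspace of matrices whose rows are all equal. Let $Y=\one y^T$ be the orthogonal projection of $X$ onto $\mathcal C$, and put $\delta=\|X-Y\|$.

For the averaging term, we have the Dirichlet form identity familiar from Markov chains:
\[
-\langle X,LX\rangle=\frac12\sum_{i,j,\ell}\frac{u_i}{u_\ell}L_{ij}\,\|x_{(i)\ell}-x_{(j)\ell}\|_2^2 .
\]
Indeed, when the squares are expanded, only the cross terms survive, because $\sum_jL_{ij}=0$ and $\sum_iu_iL_{ij}=0$. Since the terms with $i=j$ vanish, the right side is a positive semidefinite quadratic form. By connectivity, its null space is $\mathcal C$. Hence, for some $\alpha>0$ independent of $X$,
\begin{equation}\label{eq:graph}
\langle X,LX\rangle\le-\alpha\delta^2 .
\end{equation}

For the gradient term, put $\rho=\mu\min_\ell u_\ell$. Since $\|Y\|^2=\sum_\ell\|y_\ell\|_2^2/u_\ell$, Assumption~\ref{as:mono} gives
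\[
\langle Y,G(Y)\rangle=y^T\phi(y)\ge\mu\|y\|_2^2\ge\rho\|Y\|^2 .
\]
Thus the map $H=G-\rho\,\mathrm{Id}$ satisfies $\langle Y,H(Y)\rangle\ge0$. Let $K>0$ be a Lipschitz constant of $H$ in the norm $\|\cdot\|$. Using $H(0)=0$ and $\|Y\|\le\|X\|$, we get
\begin{equation}\label{eq:game}
\begin{aligned}
\langle X,H(X)\rangle&\ge\langle X-Y,H(X)\rangle+\langle Y,H(X)-H(Y)\rangle\\
&\ge-2K\delta\|X\|.
\end{aligned}
\end{equation}

By \eqref{eq:graph} and \eqref{eq:game}, the left side of \eqref{eq:drift} is at most
\[
-\alpha\gamma\delta^2+2K\lambda\delta\|X\|-\rho\lambda\|X\|^2 .
\]
Maximizing this quadratic in $\delta$ gives \eqref{eq:drift} with $c=K^2/\alpha$.
\end{proof}

\section{Convergence Analysis for Algorithm 1}
Let $\F^k$ be the $\sigma$-field generated by $X^0,\dots,X^k$. We state Assumption~4 of \cite{WB} in the form in which it is used there (see Remark~\ref{re:noise}).

\begin{assumption}\label{as:noise}
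The initial states have finite second moments. For all $i,\ell,k$,
\[
\E\big[\zeta_{(i)\ell}^k\mid\F^k\big]=0,\qquad
\E\big[\|\zeta_{(i)\ell}^k\|_2^2\mid\F^k\big]\le(\sigma_i^k)^2,
\]
where the constants $\sigma_i^k$ satisfy $\sum_k(\gamma^k)^2\max_i(\sigma_i^k)^2<\infty$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:convex}--\ref{as:noise} hold, and suppose that
\[
\sum_k\lambda^k=\infty,\qquad\sum_k(\gamma^k)^2<\infty,\qquad\sum_k\frac{(\lambda^k)^2}{\gamma^k}<\infty .
\]
Then, for every player $i$, the vector $x_{(i)}^k$ generated by Algorithm~1 converges to the NE $x^*$ a.s.\ and in mean square.
\end{theorem}

This contains Theorem~1 of \cite{WB}. Starting the sums at a later index $T$, as is done there, does not change the conditions. The further hypothesis $\sum_k\gamma^k=\infty$ made there is automatic, since $2\lambda^k\le\gamma^k+(\lambda^k)^2/\gamma^k$.

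\begin{proof}
Take $x^*=0$ and put $V^k=\|X^k\|^2$. By \eqref{eq:alg} and induction, $\E V^k<\infty$. We must show that $V^k\to0$ a.s.\ and $\E V^k\to0$.

\smallskip
Part I: One step of $V^k$.

Write $B^k=\gamma^kLX^k-\lambda^kG(X^k)$. The noise in \eqref{eq:alg} has conditional mean zero, so
\[
\begin{aligned}
\E[V^{k+1}\mid\F^k]={}&V^k+2\langle X^k,B^k\rangle+\|B^k\|^2\\
&+(\gamma^k)^2\,\E\big[\|L_oZ^k\|^2\mid\F^k\big].
\end{aligned}
\]
Bound the second term by Proposition~\ref{pr:drift}, the third by the Lipschitz continuity of $G$ and $G(0)=0$, and the fourth by Assumption~\ref{as:noise}. For every $k\ge0$, this gives
\begin{equation}\label{eq:rec}
\E[V^{k+1}\mid\F^k]\le(1+a^k)V^k-2\rho\lambda^kV^k+b^k,
\end{equation}
where, for a constant $C$ depending only on the game and on $L$,
\[
\begin{aligned}
a^k&=C\big((\lambda^k)^2/\gamma^k+(\gamma^k)^2+(\lambda^k)^2\big),\\
b^k&=C(\gamma^k)^2\max_i(\sigma_i^k)^2 .
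\end{aligned}
\]
Both sequences are deterministic and summable. For the last term of $a^k$, this follows from $(\lambda^k)^2\le(\sup_t\gamma^t)(\lambda^k)^2/\gamma^k$.

\smallskip
Part II: The limit of $V^k$.

The products $P^k=\prod_{t\ge k}(1+a^t)$ are finite and decrease to~$1$. In the manner of \cite{RS}, set
\[
S^k=P^kV^k+2\rho\sum_{t<k}\lambda^tV^t+P^0\sum_{t\ge k}b^t\ \ge0 .
\]
Multiplying \eqref{eq:rec} by $P^{k+1}$ and using $1\le P^{k+1}\le P^0$ gives $\E[S^{k+1}\mid\F^k]\le S^k$. Hence $S^k$ converges a.s.\ to a finite limit. Its middle term is nondecreasing and at most $S^k$, so $\sum_t\lambda^tV^t<\infty$ a.s. Its last term tends to zero and $P^k\to1$, so $V^k$ converges a.s. The limit is zero, because $\sum_t\lambda^tV^t<\infty$ while $\sum_t\lambda^t=\infty$.

Taking expectations shows that the deterministic sequence $\E V^k$ also satisfies \eqref{eq:rec}. The same argument then gives $\E V^k\to0$.
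\end{proof}

The proof is now complete. The remarks below only relate it to earlier work.

\begin{remark}
It matters that \eqref{eq:drift} holds for all $\gamma,\lambda>0$. An estimate that requires a small ratio $\lambda/\gamma$ would not cover the theorem, whose hypotheses allow this ratio to be unbounded. For example, for $k\ge1$ take $\gamma^k=k^{-0.9}$, and take $\lambda^k=k^{-1/2}$ when $k$ is a power of $2$ and $\lambda^k=k^{-1}$ otherwise.
\end{remark}

\begin{remark}
The denominator in \eqref{eq:ip} also repairs a step in \cite{WB}. Part~II of the proof there arrives at $\sum_iu_i(x_i-x_i^*)^TF_i(x)$, with $x$ the average estimate, and moves $u_i$ outside the sum in order to use monotonicity. On an unbalanced graph this sum can be negative. For $F_1=x_1+4x_2$ and $F_2=x_2-4x_1$, we have $\mu=1$ and $x^*=0$, yet the sum equals $-1/3$ when $u=(2/3,1/3)$ and $x=(1,-1)$.
\end{remark}

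\begin{remark}\label{re:noise}
Assumption~4 of \cite{WB} is written with conditioning on the single block $x_{(i)\ell}^k$, but the proof there applies it with conditioning on $\F^k$. Under the former reading the theorem would be false.

To see this, take $m=2$, $d_i=1$, $f_i=x_i^2/2$, $L_{12}=L_{21}=1/2$, $\gamma^k=(k+1)^{-0.9}$, and $\lambda^k=(k+1)^{-1}$. Let $s_k=(2\lambda^k/\gamma^k)^{1/2}$, and let $g,h$ be independent standard normal variables. Substitution shows that
\[
\begin{aligned}
x_{(1)1}^k&=g,&\zeta_{(1)1}^k&=\big(s_k+2(s_{k+1}-s_k)/\gamma^k\big)h,\\
x_{(2)1}^k&=g+s_kh,&\zeta_{(2)1}^k&=s_k^2\,g-s_kh
\end{aligned}
\]
satisfy the updates for $\ell=1$. For $\ell=2$, start from zero and use fresh centered normal noises with the same variances. Every noise is centered and independent of the block it masks, and the variances are bounded in $k$. Nevertheless, $x_{(1)1}^k=g$ does not tend to $x_1^*=0$.
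\end{remark}

\begin{remark}
Theorem~2 of \cite{WB} is a separate statement about the privacy budget, and we make no privacy claim here. That statement assumes, in addition to strong monotonicity, that every $F_i$ is bounded on $\R^D$. As written, no game meets both requirements, since strong monotonicity gives $\|\phi(x)\|_2\ge\mu\|x-x^*\|_2$.
\end{remark}

\section{Conclusions}
This paper has derived the convergence theorem of Wang and Ba\c{s}ar from the single inequality \eqref{eq:drift}. Because the disagreement among the players is maximized out at each step, it needs no recursion of its own. Consensus and convergence to the NE then follow together, almost surely and in mean square, from one scalar supermartingale.

\end{document}
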